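# Divergence and Undecidable Termination of RecMC with Model Based Projection

Claude

*Autonomous unpublished manuscript*

**Abstract.** RecMC, the algorithm underlying Spacer, is instantiated with an interpolation procedure, a solver that supplies models, and a Model Based Projection (MBP). Its bounded safety check was claimed to terminate for every instantiation. Tsukada and Unno refuted this using a specially constructed MBP. We prove three stronger results for the published rules over Linear Rational Arithmetic, with queries processed least bound first and calls kept in program order. First, one small unsafe program has an infinite run for *every* interpolation procedure, both with the original MBP and with *every* convex MBP. Second, with the original MBP and interpolants given by minimal unsatisfiable cores, *every* run on a fixed recursion-free program simulates a counter machine. Termination is then undecidable, whichever models the solver returns. Third, for *every* MBP of polynomial output size, there are a recursion-free instance and an adversarial interpolation procedure for which all runs are infinite. On these instances, the exponent in our size bound matches that of exact quantifier elimination.

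## 1 Introduction

Over a decidable theory, one can decide whether a recursive program has a counterexample with a given bound on the call-stack. Inlining the calls does this, at the price of an exponentially large formula. The algorithm RecMC of Komuravelli, Gurfinkel and Chaki [6] instead examines one procedure at a time, using over- and under-approximations of the callees. With exact quantifier elimination (QE), its bounded check terminates, so it finds a counterexample whenever there is one [6, Theorem 2].

To avoid the cost of QE, the same paper introduced *Model Based Projection* (MBP), which returns a part of a projection that contains a given model. Theorem 5 of [6] asserts that termination is preserved. The result is a framework with three replaceable components: an interpolation procedure, a model-generating solver, and an MBP [5].

Tsukada and Unno showed that this theorem is false [11,12]. An MBP has finitely many outputs for each formula, but the formula being projected changes as summaries are learned. Their counterexample in [11] uses an MBP deliberately altered to behave badly, and they recover completeness by changing the algorithm. One could still hope that the original algorithm terminates with its own MBP, or with well-chosen interpolants or models.

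In this paper, we show that these hopes fail for Linear Rational Arithmetic (LRA). The table gives the scope of our theorems. *LRAProj* is the MBP of [6], and an MBP is *convex* if its outputs define convex sets.

| | Interpolation | Models | MBP | Outcome |
|---|---|---|---|---|
| Theorem 1 | **any** | leftmost | *LRAProj* or **any convex** | divergence |
| Theorem 2 | minimal cores | **any** | *LRAProj* | undecidable termination |
| Theorem 3 | adversarial | **any** | **any of polynomial size** | divergence |

In each case the program is unsafe, and a diverging run stays forever at call-stack bound 1 or 2. The results concern the rules of [6] under the conventions of Section 3. We make no claim about particular implementations.

In summary, we contribute (a) an example on which no interpolation procedure can guarantee termination with *LRAProj* or a convex MBP, (b) a simulation of counter machines by the summaries learned for a recursion-free program, and (c) a lower bound on the output size of any MBP for which Theorem 5 of [6] holds.

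## 2 Overview

We illustrate the mechanism on two straight-line procedures, with the property *false*:

$$
\begin{aligned}
\beta_P(x,y) &= 0<x \land 0<y,\\
\beta_M &= 0<z \land 0<z+x+y \land P(z,-1)\land P(z+x+y,\,y-1)\land P(x,y).
\end{aligned}
$$

Suppose RecMC has learned the summary facts $0<x+jy$ of $P$ for $1\le j\le t$. Initially, $t=0$. To create a query for the last call, it substitutes these facts for the first two calls and eliminates $z$. The lower bounds on $z$ are

$$j \quad\text{and}\quad j-x-(j+1)y \qquad (0\le j\le t).$$

There is a model with $x=t+\frac12$ and $y=-1$. Its greatest lower bound is $t-x-(t+1)y$, and *LRAProj* returns the condition that this bound is the greatest. The condition is equivalent to $x+(t+1)y\le 0$, conjoined with $y\le1$ if $t\ge1$.

This query is disjoint from the open quadrant $\beta_P$. The corner of the quadrant lies in the relative interior of an edge of the query. Hence the only half-plane that contains the quadrant and avoids the query is $0<x+(t+1)y$. Any interpolation procedure that returns one inequality must learn this fact, and the process repeats.

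Thus a summary fact can act as data: the earlier calls transform it, the MBP selects one result, and interpolation stores that result as a new fact. Section 4 uses recursion to sustain this feedback for arbitrary interpolants. Section 5 uses the selection to execute conditional instructions. Section 6 uses the feedback to refine the projected set faster than a small MBP can cover it.

## 3 Preliminaries

**Programs.** A procedure $P$ has parameters, local variables and a body $\beta_P$. The body is a quantifier-free LRA formula in which calls $R(\bar a)$ occur positively. Its *paths* are its prime implicants, and the calls on a path are ordered as written. A non-variable argument abbreviates a fresh local variable with a defining equation.

The semantics of $P$ at bound $b\ge0$ interprets calls by their semantics at $b-1$, which is empty at $-1$. A *property* is a formula over the parameters of the main procedure $M$.

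**Model Based Projection.** Let $\lambda=\exists\bar x.\,\lambda_m$ with $\lambda_m$ quantifier-free. An MBP maps each model $\mu$ of $\lambda_m$ to a quantifier-free formula that holds in $\mu$ and implies $\lambda$. It has finitely many outputs for each $\lambda$.

*LRAProj* is based on the method of Loos and Weispfenning [7]. To eliminate $x$, it writes $\lambda_m$ in negation normal form, with $x$ occurring only in literals $x=e$, $\ell<x$ and $x<u$.

- If some literal $x=e$ holds in $\mu$, it substitutes $e$ for $x$.
- Otherwise, it selects a true literal $\ell<x$ with $\ell$ greatest in $\mu$. It replaces each $\ell'<x$ by $\ell'\le\ell$, each $x<u$ by $\ell<u$, and each $x=e$ by $\bot$.
- If there is no such literal, it substitutes $-\infty$.

We eliminate the fresh argument variables first, so that their definitions are substituted. We omit true ground conjuncts.

**The algorithm.** RecMC stores *summary facts* $\sigma(P,b)$ and *reachability facts* $\rho(P,b)$. The formula $[\![\tau]\!]^b_\sigma$ replaces each call in $\tau$ by the conjunction of the callee's summary facts at bounds $\ge b$. The formula $[\![\tau]\!]^b_\rho$ uses the disjunction of its reachability facts at bounds $\le b$. For $b=-1$, both use $\bot$.

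Round $n=0,1,\dots$ starts with the query $\langle M,\neg\varphi_{\mathit{safe}},n\rangle$. The following rules apply to a query $\langle P,\varphi,b\rangle$.

- **Sum.** If $[\![\beta_P]\!]^{b-1}_\sigma\land\varphi$ is unsatisfiable, remove the query and add an interpolant to $\sigma(P,b)$. This is a quantifier-free formula over the parameters that follows from $[\![\beta_P]\!]^{b-1}_\sigma$ and implies $\neg\varphi$.
- **Reach.** If $[\![\pi]\!]^{b-1}_\rho\land\varphi$ has a model for some path $\pi$, remove the query. Add to $\rho(P,b)$ the MBP of $[\![\pi]\!]^{b-1}_\rho$ onto the parameters at that model.
- **Query.** If Reach does not apply, take a path $\pi_u\land R(\bar a)\land\pi_v$ and let
$$\lambda_m=[\![\pi_u]\!]^{b-1}_\sigma\land[\![\pi_v]\!]^{b-1}_\rho\land\varphi .$$
Suppose $\lambda_m\land[\![R(\bar a)]\!]^{b-1}_\rho$ is unsatisfiable and $\lambda_m\land[\![R(\bar a)]\!]^{b-1}_\sigma$ has a model $\mu$. Then add $\langle R,\psi,b-1\rangle$, where $\psi$ is the MBP of $\lambda_m$ onto $\bar a$ at $\mu$, renamed to the parameters of $R$.

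As recommended in [6], rules are applied to the pending query of least bound. A *run* is a maximal execution with this schedule. The facts are sound, and some rule applies while a query is pending [6, Theorem 1 and Lemma 5]. By soundness, Reach and Query are disabled whenever Sum is enabled. Also, a call cannot be queried while a later call on its path has no reachability facts.

If Reach answers the main query, RecMC returns UNSAFE. If Sum answers it, each $\delta\in\sigma(P,n)$ that follows from $[\![\beta_P]\!]^n_\sigma$ is copied to bound $n+1$. RecMC returns SAFE if all facts at bound $n$ are copied, and otherwise starts the next round.

**Delay procedures.** We use parameterless procedures with $\beta_{D_0}=\top$ and $\beta_{D_{i+1}}=D_i$. A query for $D_i$ at bound $b$ is answered in finitely many steps, by Reach if $b\ge i$ and by Sum otherwise. A call to $D_i$ in $M$ is queried at most once per round.

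Each program below has a path in $M$ consisting only of such a call. In round $n$, only $M$ acquires a fact at bound $n$, so $[\![\beta_M]\!]^n_\sigma$ is valid. That fact implies the property, which is not valid. Hence no fact is ever copied and SAFE is never returned.

## 4 Arbitrary Interpolation

Let $\mathcal A$ be the following program, with the property $\neg\varphi$:

$$
\begin{aligned}
\beta_P(v)&= v\le0\ \lor\ (1\le v\land P(v-1)),\\
\beta_M(x,y)&=(P(x)\land P(y)\land D_1)\ \lor\ D_2,\\
\varphi&= x+1<y<x+2\ \land\ (x=-1\lor 0\le x).
\end{aligned}
$$

The procedure $P$ accepts the non-positive rationals and the positive integers. The first path of $M$ is safe, and the second violates the property at bound 3.

Call a run *leftmost* if every application of Query to the call $P(y)$ uses a model with the least possible $\lfloor y\rfloor$. Since $\varphi$ implies $y>0$, such a model can be found with finitely many satisfiability checks.

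**Theorem 1.** *Let the MBP be LRAProj or any convex MBP. For every interpolation procedure, every leftmost run of RecMC on $\mathcal A$ stays in round 2 forever.*

Proofs of all theorems are in the Appendix. Convex MBPs include all those that return conjunctions of equations and inequalities, such as exact projection of an implicant. The interpolation procedure may depend on the whole program and on the history of the run.

The idea is that a fact at bound 1 also counts at bound 0. Excluding the interval $(t-1,t)$ from $P$ therefore has two effects. It disconnects $(t,t+1)$ from the rest of the projection, which confines the next query to that interval. It also lets Sum answer that query without visiting bound 0. The algorithm is drawn into an unbounded safety proof, one interval at a time.

The theorem also holds if Sum may return facts that are only inductive relative to the current summary, as in IC3 [1] (see Appendix A).

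## 5 Arbitrary Models

We now remove both the recursion and the assumption on models. We use *core-based interpolation*, the literal-dropping method suggested in [5]. Given a conjunction of literals as the query, it selects an inclusion-minimal subset that is unsatisfiable with the approximated body. It returns the disjunction of the complementary literals.

Fix a deterministic two-counter machine $U$ for which halting from given initial counters $c\in\mathbb N^2$ is undecidable [8].

**Theorem 2.** *There are a fixed recursion-free program $\mathcal B$ and linear inequalities $\varphi_c$, computable from $c$ and each violated by $\mathcal B$ at bound 3, such that the following hold for RecMC with LRAProj and core-based interpolation.*

1. *If $U$ halts from $c$ in $T$ steps, every run on $(\mathcal B,\varphi_c)$ returns UNSAFE, after at least $T$ rule applications.*
2. *Otherwise, every run on $(\mathcal B,\varphi_c)$ stays in round 2 forever.*

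Consequently, for any way of choosing models, termination on $\mathcal B$ is undecidable. No computable function of the property bounds the length of the terminating runs.

**Encoding the machine.** The states of $U$ are $1,\dots,N$, where 1 is initial and $N$ is halting. Every other state has either one increment transition, or a zero branch and a decrement branch for one counter. We encode a configuration in a vector

$$w=(1,A,B,W,q,c)\in\mathbb Q^{N+6},$$

where $q\in\{0,1\}^N$ is the unit vector of the state and $c$ holds the counters. The *score* of a transition $\tau$ with source state $j$ is

$$
g_\tau(w)=2(q_j-1)+\begin{cases}1-2c_i&\text{if $\tau$ is a zero branch for counter $i$,}\\0&\text{otherwise.}\end{cases}
$$

Let $q_\tau$ be the unit vector of the target of $\tau$, and let $\delta_\tau$ be its change to the counters. For $\varepsilon=\pm1$, define

$$F_{\tau,\varepsilon}w=\bigl(1,\ 20\varepsilon A,\ 20\varepsilon(B+2W)+6W+g_\tau(w),\ 4W,\ q_\tau,\ c+\delta_\tau\bigr).$$

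This map is affine and $w$ has first coordinate 1, so we regard $F_{\tau,\varepsilon}$ as a matrix. The vectors $F_{\tau,\varepsilon}w$ are the *children* of $w$. The two children for the enabled transition are *proper*.

**The program.** Let $v$ and $v'$ be vectors of $N+6$ variables, and let $e=(1,0,\dots,0)$. Let $h$ be the constant vector with $w\cdot h=q_N-1$. The procedures of $\mathcal B$ are $D_0,D_1,D_2$ and

$$
\begin{aligned}
\beta_P(v,u,o)={}& v_1<0\land\bigwedge_{i\ge2}v_i=0\land(u=o=0\lor u=o=1),\\
\beta_Q={}&\chi\land 0<z\land z<u\land P(h,0,0)\\
&\land\bigwedge_{\tau,\varepsilon}P(F_{\tau,\varepsilon}^{\mathsf T}v-ze,\,0,\,0)\ \land\ P(v,u,o),\\
\beta_M(v)={}&P(v,u,o)\ \lor\ (0<u\land o<1\land P(v',u,o))\ \lor\ Q\ \lor\ D_2,
\end{aligned}
$$

where $Q$ has no parameters and

$$\chi=\ v_1=o-1\land v_3=o\land o\le1\land\bigwedge_{i\ge4}v_i=0 .$$

Let $w_0$ encode state 1 and counters $c$, with $A=1$, $B=0$ and $W=1$. The property $\varphi_c$ is $w_0\cdot v<0$.

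**The simulation.** The first two paths of $M$ force RecMC to learn two facts about $P$:

$$w_0\cdot v<0\qquad\text{and}\qquad \Omega=(u\le0\lor1\le o).$$

In $Q$, a fact $w\cdot v<0$ yields the lower bound $w'\cdot v<z$ for each child $w'$ of $w$. The fact $\Omega$ confines models to $v=(0,s,1,0,\dots,0)$, where $w\cdot v$ has the value $As+B$.

The scores and the growth of $W$ ensure that, for every $s$, the greatest lower bound comes from a proper child of the newest fact. The model decides only the sign $\varepsilon$, which does not affect the configuration. Having both signs ensures that, whichever child is learned next, some values of $s$ remain available.

The theorem is unchanged if the facts of $P$ are instead obtained from the minimal core by taking one separating inequality per path, as in Farkas interpolation (see Appendix B).

## 6 Arbitrary Projections of Polynomial Size

An MBP need be neither convex nor based on virtual substitution. We now restrict only the size of its output. For $k\ge1$, let $\mathcal C_k$ be the recursion-free program

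$$
\begin{aligned}
\beta_P(v)&=v<0,\\
\beta_M(x_0,\dots,x_{k-1},y)&=\Bigl(y=1+\sum_{i<k}3^ix_i\land\bigwedge_{i<k}P(x_i)\land P(y)\Bigr)\lor D_1 .
\end{aligned}
$$

Formulas are strings over a finite alphabet, with numerals in binary, and $|\psi|$ denotes length.

**Theorem 3.** *For every $k\ge1$ there is a computable interpolation procedure $\mathit{Itp}_k$ with the following property. Let $0\le\gamma<k$. Take any MBP that outputs $O(n^\gamma)$ atoms on formulas of length $n$ with $k$ quantified variables and one free variable. Then there is a property, violated by $\mathcal C_k$ at bound 2, on which every run of RecMC with this MBP and $\mathit{Itp}_k$ stays in round 1 forever.*

In particular, Theorem 5 of [6] fails for every MBP of polynomial output size. The procedure $\mathit{Itp}_k$ is adversarial and returns very large interpolants, which that theorem permits.

The idea is to restrict each $x_i$ to ever finer approximations of a Cantor set. An approximation with $L$ intervals gives a projection with $L^k$ intervals. A small query meets only a small fraction of these, and the fractions sum to less than one.

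The exponent is optimal for these instances. The properties in the proof constrain each $x_i$ separately, to a subset of $[0,\frac12]$. Whatever facts are learned, each $x_i$ ranges over $O(n)$ intervals, so the exact projection onto $y$ needs only $O(n^k)$ atoms. With that projection, one query disposes of the first path.

## 7 Related Work

The closest work is by Tsukada and Unno. In [11], they give the counterexample described in the introduction and a refutationally complete variant of the algorithm. In [12], they identify several causes of incompleteness in published versions of Spacer and show how to repair them. The discovery that Theorem 5 of [6] fails, and the diagnosis that the projected formula changes, are theirs. Our results add divergence with the unaltered MBP, quantification over all interpolants, all models or all small MBPs, and undecidability. They do not apply to the repaired algorithms.

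The appendix of [6] shows that GPDR [4] can diverge at a fixed bound along a particular sequence of interpolants. Theorem 1 gives such divergence for RecMC with every interpolation procedure. Global guidance [13] addresses poor generalization in the search for an inductive invariant, whereas our runs never complete a bounded check. Feldman et al. [2] prove exponential query lower bounds for invariant inference in the propositional setting.

Counter machines have been used to show that the existence of polyhedral invariants is undecidable [9]. There, the analyzed program executes the machine. In Theorem 2 the analyzer executes it, on a program with no loops or recursion. Safety of such programs is decidable; see [10] for its complexity over the integers.

Bounding formula size by counting boundary points, as we do for Theorem 3, is a classical technique in lower bounds for QE [3,14].

## 8 Conclusion

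Under the published rules and schedule, neither the choice of interpolants alone nor the choice of models alone makes RecMC with *LRAProj* complete for finding counterexamples. No MBP of polynomial size makes it complete for all interpolation procedures. With core-based interpolation and *LRAProj*, the inputs on which it terminates cannot even be decided.

We leave open whether a joint restriction on models and interpolants restores termination cheaply, and whether the same results hold for the integer MBP of [6].

## A Divergence for Arbitrary Interpolation (Proof of Theorem 1)

Round 0 consists of one application of Sum. In round 1, the queries for $D_1$ and $D_2$ are answered by Sum. The procedure $P$ is not queried, because the later call $D_1$ has no reachability fact. So round 2 starts with no facts about $P$.

In round 2, the path $D_2$ is queried at most once, with no effect on $P$. On the other path, $D_1$ is queried first and receives a valid reachability fact. From then on, as long as $P$ has no reachability fact, only the call $P(y)$ can be queried on that path.

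Let $S\subseteq\mathbb Q$ be the set defined by the summary facts of $P$. We show that the following holds whenever the main query is the only one pending:

> $(*)$ $P$ has no reachability facts, all its summary facts are at bound 1, and $\mathbb Z\subseteq S$.

Initially $S=\mathbb Q$, so $(*)$ holds. Assume $(*)$, and write $C_i=(i,i+1)$. The set $S$ is a finite union of intervals and contains $\mathbb Z$, so it contains all large rationals. Let $t\ge0$ be least with $C_t\cap S\ne\emptyset$.

**Lemma 1 (Local Queries).** *Sum does not apply to the main query, and the next query $\psi$ for $P(y)$ defines a subset of $C_t$.*

*Proof.* The formula $\lambda_m$ is equivalent to $x\in X\land x+1<y<x+2$, where $X=S\cap(\{-1\}\cup[0,\infty))$. By the choice of $t$, the elements of $X$ below $t$ are exactly the integers $-1,\dots,t-1$. Hence the projection $Y$ of $\lambda_m$ onto $y$ satisfies

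$$Y\cap(-\infty,t+1]=C_0\cup\dots\cup C_t .$$

Moreover, for $y\in C_t$ the only witness is $x=t-1$.

The models available to Query are those with $y\in Y\cap S$. This set meets $C_t$, so Sum does not apply. It misses $C_0,\dots,C_{t-1}$, so a leftmost model $\mu$ has $y\in C_t$ and $x=t-1$.

A convex MBP returns a convex subset of $Y$ containing $\mu(y)$. Since $t,t+1\notin Y$, this subset lies in $C_t$.

For *LRAProj*, some literal $x=e$ must be true in $\mu$. Otherwise, all true literals containing $x$ would be strict. They would stay true under a small change of $x$, contradicting the uniqueness of the witness. The only literals containing both $x$ and $y$ are strict, so $e$ is a constant, equal to $t-1$. Substituting it gives a formula equivalent to $y\in C_t$. ∎

**Main Proof.** By $(*)$, the summary of $P$ at bound 0 also defines $S$. So $[\![\beta_P]\!]^0_\sigma$ defines

$$G(S)=(-\infty,0]\cup\{v\ge1: v-1\in S\}.$$

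This set is disjoint from $C_t$. For $t=0$ this is immediate, and for $t>0$ it follows from $C_{t-1}\cap S=\emptyset$. By Lemma 1, Sum is therefore the only rule applicable to $\langle P,\psi,1\rangle$.

Every interpolant contains $G(S)$, and $G(S)\supseteq\mathbb Z$. Thus $(*)$ is preserved. Sum never answers the main query, by Lemma 1. Reach never answers it, because $\mathcal A$ is safe at bound 2. So round 2 is infinite. ∎

Suppose Sum may instead return any $\delta$ that excludes $\psi$ and satisfies $G(S\cap\delta)\subseteq\delta$. Then $\delta$ contains $(-\infty,0]$ and, by induction, every positive integer. So $(*)$ is again preserved, and the same proof applies.

## B Simulation of Counter Machines (Proof of Theorem 2)

A *trace* is a sequence $w_0,\dots,w_t$ in which each $w_{i+1}$ is a proper child of $w_i$. Regardless of the signs, $w_i$ encodes the configuration of $U$ after $i$ steps, with $W_i=4^i$ and $A_i=\pm20^i$. Write $f_w(s)=As+B$ and $f_i=f_{w_i}$. For $w'=F_{\tau,\varepsilon}w$, we have

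$$f_{w'}(s)=20\varepsilon\,(f_w(s)+2W)+6W+g_\tau(w). \tag{1}$$

In a non-halting configuration, transitions from other states score at most $-1$. An increment or decrement from the current state scores 0. A zero branch from it scores 1 if the counter is zero, and at most $-1$ otherwise. So the enabled transition has the strictly greatest score, and that score is 0 or 1. We denote it by $g_i$ for $w_i$.

**Lemma 2 (Survival).** *If $|f_t(s)+2W_t|\le W_t$, then $f_i(s)<0$ for all $i\le t$. Such an $s$ exists.*

*Proof.* The hypothesis gives $-3W_t\le f_t(s)\le-W_t<0$. If $t>0$, put $W=W_{t-1}\ge1$. By (1),

$$20\,|f_{t-1}(s)+2W|=|f_t(s)-6W-g_{t-1}|\le12W+6W+1\le19W .$$

So the hypothesis holds for $t-1$, and induction applies. A suitable $s$ exists because $A_t\neq0$. ∎

**Lemma 3 (Domination).** *Suppose $w_t$ is not halting. For every $s$, the maximum of $f_w(s)$ over all children $w$ of $w_0,\dots,w_t$ is positive and is attained only at proper children of $w_t$.*

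*Proof.* By (1), the maximum over the children of $w_i$ is

$$E_i=20\,|f_i(s)+2W_i|+6W_i+g_i>0,$$

and only proper children attain it. For $i<t$, using (1) again,

$$
\begin{aligned}
E_i&=|f_{i+1}(s)-6W_i-g_i|+6W_i+g_i\ \le\ |f_{i+1}(s)|+14W_i,\\
E_{i+1}&\ge|f_{i+1}(s)+2W_{i+1}|+6W_{i+1}\ \ge\ |f_{i+1}(s)|+16W_i .
\end{aligned}
$$

Hence $E_0<\dots<E_t$. ∎

**Lemma 4 (Simulation Step).** *Let $\langle Q,\top,b\rangle$ be the query of least bound, with $b\ge1$. Suppose $P$ has no reachability facts, and its summary facts at bounds $\ge b-1$ are exactly $\Omega$ and $w_i\cdot v<0$ for the members of a trace $w_0,\dots,w_t$.*

1. *If $w_t$ is halting, the next step answers the query by Sum.*
2. *Otherwise, the next two steps are Query and Sum. Their only net effect is to add $w'\cdot v<0$ to $\sigma(P,b-1)$, for a proper child $w'$ of $w_t$.*

*Proof.* At the call $P(h,0,0)$, the fact $w_i\cdot v<0$ becomes a ground formula that is false exactly when $w_i$ is halting. This proves the first claim.

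Suppose $w_t$ is not halting. At every call but the last, $\Omega$ becomes a true ground formula. Since $w_i\cdot e=1$, we have

$$w_i\cdot(F_{\tau,\varepsilon}^{\mathsf T}v-ze)=(F_{\tau,\varepsilon}w_i)\cdot v-z.$$

So, after the argument variables are substituted, the formula $\lambda_m$ for the last call is

$$\chi\land0<z\land z<u\land\bigwedge_w w\cdot v<z, \tag{2}$$

where $w$ ranges over the children of $w_0,\dots,w_t$.

The over-approximated body of $Q$ conjoins (2) with $\Omega$ and the facts $w_i\cdot v<0$. It is satisfiable: take $s$ from Lemma 2, $v=(0,s,1,0,\dots,0)$, $o=1$, $z$ large and $u>z$. So Sum does not apply. As $P$ has no reachability facts, the only possible step is Query on the last call.

Consider any model for this step. It has $u>0$, so $\Omega$ and $\chi$ force $o=1$ and $v=(0,s,1,0,\dots,0)$ for some $s$. The lower bounds on $z$ therefore have the values 0 and $f_w(s)$. No equality in (2) contains $z$. By Lemma 3, *LRAProj* selects $w'\cdot v$ for a proper child $w'$ of $w_t$, and the new query is

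$$\chi\ \land\ 0\le w'\cdot v\ \land\ w'\cdot v<u\ \land\ \bigwedge_w w\cdot v\le w'\cdot v. \tag{3}$$

The literal $0\le w'\cdot v$ contradicts $\beta_P$, which implies $w'\cdot v=v_1<0$.

Now consider the point $v=-e$, $u=o=0$. It satisfies $\beta_P$ and $\chi$. Every child $w$ has $w\cdot v=-1$ there, so the point satisfies all literals of (3) except $0\le w'\cdot v$. Hence this literal is the unique minimal core, and Sum learns $w'\cdot v<0$. ∎

**Main Proof.** Round 0 consists of one application of Sum. In a round $n\ge1$, the first two paths of $M$ give the following queries for $P$ at bound $n-1$, whatever the models.

- The first query is $0\le w_0\cdot v$. It contradicts $\beta_P$, and Sum learns $w_0\cdot v<0$.
- The second query is $0<u\land o<1$. It contradicts $\beta_P$, while each literal alone is consistent with $\beta_P$. So Sum learns $\Omega$.

Each fact blocks its own path and not the other. Thus each of these paths is queried at most once per round, and Sum cannot end the round before both facts are in $\sigma(P,n-1)$. The paths $Q$ and $D_2$ are also queried at most once per round.

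In round 1, the query for $Q$ has bound 0 and is answered at once. The round ends with $\sigma(P,0)=\{\Omega,\ w_0\cdot v<0\}$.

The program is safe at bound 2: the first two paths are safe as shown above, $Q$ has no executions, and $D_2$ has none at bound 1. For $Q$, note that its last call and $u>0$ force $o=1$, so $\chi$ gives $v_1=0$, contrary to $\beta_P$. Hence round 2 can end only by Sum, and must create $\langle Q,\top,1\rangle$. Lemma 4 then applies repeatedly.

If $U$ does not halt, round 2 is infinite. If $U$ halts in $T$ steps, the query for $Q$ is answered after $2T+1$ rule applications, and the round ends.

The facts added by this simulation are at bound 0. So in round 3, the facts of $P$ at bounds $\ge1$ are again just $\Omega$ and $w_0\cdot v<0$. If $Q$ is queried, Lemma 4 shows that the query is answered in finitely many steps. Eventually $D_2$ is queried at bound 2 and answered by Reach, and RecMC returns UNSAFE. ∎

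**Separating inequalities.** Suppose that, after minimizing the core, we take for each path of $P$ a half-space that contains the path and avoids the core, and return their disjunction.

For the core $0\le w\cdot v$, the value of $w\cdot v$ on either path ranges over all negative rationals. The half-space must be $w\cdot v<0$.

For the core $0<u\land o<1$, the half-space cannot depend on $v$. The points $(u,o)=(0,0)$ and $(1,1)$ lie in the relative interiors of the two boundary edges of this quadrant. The half-spaces must be $u\le0$ and $1\le o$.

So the same facts are learned, up to scaling and repeated disjuncts.

## C Size of Projections (Proof of Theorem 3)

Let $a=3^k$. For $m\ge1$, let $K_m$ be the union of the $2^m$ intervals

$$\sum_{j=1}^m d_ja^{-j}+\Bigl[0,\frac{a^{-m}}{a-1}\Bigr],\qquad d_j\in\{0,1\}.$$

Then $K_{m+1}\subseteq K_m\subseteq[0,\frac12]$, and $K_m$ is defined by a formula $K_m(v)$ of length $O(m2^m)$. Hidden constants in this section depend only on $k$, $\gamma$ and the MBP.

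Let $Y_m=1+\sum_{i<k}3^iK_m$. The exponents $kj-i$ run through $1,\dots,km$ once each, and $\sum_{i<k}3^i=(a-1)/2$. So $Y_m$ is the union of the intervals

$$1+\sum_{j=1}^{km}d_j3^{-j}+\bigl[0,\tfrac12 3^{-km}\bigr],\qquad d_j\in\{0,1\}.$$

We call them *$m$-blocks*. They are $2^{km}$ pairwise disjoint closed intervals in $[1,\frac32]$. Each $(m+1)$-block lies in an $m$-block, and each $m$-block contains exactly $2^k$ of them.

**Lemma 5 (Few Blocks).** *A quantifier-free formula with $p$ atoms that defines a subset of $Y_m$ meets at most $p$ of the $m$-blocks.*

*Proof.* Each atom in one variable contributes at most one boundary point. Each block that meets the set contains a boundary point, namely the infimum of the set within that block. ∎

**Main Proof.** For the body $v<0$ and a query $\psi(v)$ disjoint from it, let $\mathit{Itp}_k$ return

$$\neg\psi(v)\land\bigl(v<0\ \lor\ 1\le v\ \lor\ K_{|\psi|^2}(v)\bigr).$$

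This follows from $v<0$ and implies $\neg\psi$, so it is an interpolant. On all other inputs, $\mathit{Itp}_k$ returns the negation of the query. The property is $\neg\bigwedge_{i<k}K_{r_0^2}(x_i)$, for an integer $r_0$ chosen below. The path $D_1$ violates it at bound 2.

Round 0 ends at once. In round 1, the path $D_1$ is queried at most once and is blocked. While $P$ has no reachability facts, only $P(y)$ can be queried on the other path. Every such query lies in $[1,\frac32]$ and is answered by Sum, so $P$ never acquires a reachability fact. The queries are pairwise distinct, since each contains a point outside all earlier ones.

Define the *rank* of a moment between these queries as the maximum of $r_0$ and the lengths of the queries for $P$ so far. At rank $r$, the following hold.

1. The formula to be projected restricts each $x_i$ exactly to $K_{r^2}$. Indeed, the sets $K_m$ are nested, and every conjunct $\neg\psi$ is true on $[0,\frac12]$. Its projection is thus $Y_{r^2}$.
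2. There are at most $2^{O(r)}$ facts, one for each distinct query of length at most $r$. So the formula has length at most $2^{r^2+O(r)}$.
3. By the size assumption and Lemma 5, the next query meets at most a fraction $2^{-(k-\gamma)r^2+O(r)}$ of the $r^2$-blocks. It therefore meets at most that fraction of the $m$-blocks, for every $m\ge r^2$.

At most $2^{O(r)}$ queries are created at rank $r$, because all but the last have length at most $r$. Hence, at a moment of rank $R$, the fraction of $R^2$-blocks met by some earlier query is at most

$$\sum_{r\ge r_0}2^{-(k-\gamma)r^2+O(r)}.$$

The series converges because $\gamma<k$, and its constants do not depend on $r_0$. Choose $r_0$ so that its value is less than 1.

At every such moment, some block is then untouched. A point $y$ in that block belongs to the projection. It also satisfies every summary fact of $P$, since $y\ge1$ and $y$ lies in no earlier query. So Sum never answers the main query. Neither does Reach, as the program is safe at bound 1. Round 1 is therefore infinite. ∎
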